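# How Sharp Must the Copier Be? Exact Initialization Thresholds for Generalized Induction Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Sheen, Wang and Yang (2024) showed that three-stage gradient flow turns a two-attention-layer transformer into a generalized induction head, provided that each first-layer head starts with a logit gap $\Delta w$ in favor of its own lag. We prove that this hypothesis is necessary and find its exact size on the standard benchmark: Markov chains with $n$ parents and independent Dirichlet rows, over a large vocabulary of size $d$. With a window of length $M$, the number of learned parents rises to $k$ when $\Delta w$ crosses

$$(k-1)\log d+\log(2(M-1)),\qquad k=2,\dots,n.$$

Below the last threshold, the model obtains only an $O(1/d)$ fraction of the available loss reduction. The known sufficient condition is therefore optimal up to an additive constant. From Gaussian initialization, polynomially many heads learn just one parent, and $\exp(\Theta(\log^2 d))$ heads are necessary and sufficient to learn them all. Normalizing the heads only halves the selection thresholds, whereas exchanging the first two stages lets $O(n\log n)$ random heads succeed.

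## 1 Introduction

An induction head predicts a token by finding earlier occurrences of the current context and averaging their successors (Elhage et al., 2021; Olsson et al., 2022). Chen et al. (2024) explained how such a circuit can be trained when each token has several parents. In their model the first attention layer is a *copier*, a feed-forward network (FFN) is a *selector*, and the second attention layer is a *classifier*. Training the selector, the copier and the classifier in that order produces a generalized induction head (GIH). It matches contexts on the set $S^\star$ of lags that maximizes a modified $\chi^2$-mutual information $\tilde I$.

Their theorem assumes that head $h$ initially prefers lag $h$ by a logit gap

$$\Delta w\ \ge\ \log(M-1)-\log\Big[\Big(1+\frac{\Delta\tilde I}{14\,\tilde I(S^\star)}\Big)^{1/(2H)}-1\Big].\tag{1}$$

Here $H$ is the number of heads and $\Delta\tilde I$ is the lead of $S^\star$ over the second-best set. The assumption is presented as a mild way to break symmetry among the heads, so one might hope to replace it by any positive gap or by random initialization. We ask: **(i)** *Is a gap of this size necessary?* **(ii)** *What is learned without it?* **(iii)** *Which changes to the model or the schedule remove it?*

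**Main Results.** We answer these questions for the Dirichlet prior, which Chen et al. (2024) use in all their experiments.

For (i) and (ii), we show that $S^\star$ is the true parent set but leads by a relative margin of only $d^{1-n}$. We then determine how many parents are learned from a general initialization with any number of heads (Theorem 3.4). A $k$-th parent is learned when $k$ parents each have a head that initially misplaces less than $\frac12d^{1-k}$ of its attention, and not otherwise. For three parents and $d=50{,}000$, this formula gives $2\times10^{-10}$. The order of the trained induction head is thus set by the precision with which the copier was built into the initialization.

For (iii), we analyze head normalization, merging the first two stages, and exchanging them. Only the exchange removes the obstruction.

| Setting | Requirement for all $n$ parents | Status |
|---|---|---|
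| Condition (1), $H=M$ | $\Delta w\ge(n-1)\log d+\log(28M(M-1))+o(1)$ | sufficient |
| Corollary 3.5 | $\Delta w=(n-1)\log d+\log(2(M-1))$ | sharp threshold |
| Normalized heads, Theorem 3.8 | $\Delta w=\frac12[(n-1)\log d+\log(M-n)]$ | sharp threshold for selection |
| Gaussian start, Corollary 3.6 | $\log H\sim\frac{M-1}{2M}(n-1)^2\log^2d$ | sharp threshold |
| Gaussian start, copier first, Theorem 3.9 | $H\ge n\log(n/\delta)$ | sufficient with probability $1-\delta$ |

### 1.1 Related Works

**Induction Heads.** The closest work is Chen et al. (2024). We take from it the model, the schedule, and the method of tracking logarithmic ratios of FFN weights and differences of positional logits. It extends the single-parent analysis of Nichani et al. (2024).

Edelman et al. (2024) studied the Dirichlet benchmark and observed plateaus at lower-order predictors. Varre et al. (2025) proved that such predictors are nearly stationary, without determining which one training reaches. Ekbote et al. (2025) and D'Angelo et al. (2026) describe higher-order estimators that two layers can represent.

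Yüksel et al. (2026) analyze head specialization for a fixed source. Musat et al. (2026) study how initialization decides between competing induction circuits. Han and Ghoshdastidar (2026) prove a failure of two-phase training on a different task. To our knowledge, no earlier work gives a converse to (1) or evaluates $\tilde I$ under the Dirichlet prior.

**Random Markov Chains.** Stationary laws of random first-order chains were studied by Chafaï (2010) and Calvert et al. (2025), among others. We need to compare quadratic functionals of a higher-order stationary law that agree up to a relative difference $d^{1-n}$. We do this with the classical moment method, arranged so that the common part never has to be estimated to that accuracy.

**Roadmap.** §2 gives the setup, §3 the results, and §4 the main ideas. Appendices A and B contain full proofs.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $x_T=(x_i)_{i\in T}$, and $e_i$ is a standard basis vector. Unless stated otherwise, $C$ and $O(\cdot)$ depend only on $M$, $\alpha$ and the constant $b$ of Assumption 3.3. In particular, they do not depend on $H$. Estimates in the sequence length $L$ are for fixed $d$ and fixed initial $(c,w)$.

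## 2 Problem Setup: In-Context Learning of Dirichlet Markov Chains

### 2.1 The Data

Fix $\alpha>0$, a window length $M$, and a set $\mathsf{pa}\subseteq[M]$ of $n\ge2$ parent lags. Put $r=\max\mathsf{pa}$. For every $R\in[d]^n$, draw a row $\pi(\cdot\mid R)\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ independently. After $r$ arbitrary initial tokens, generate

$$z_l\sim\pi\big(\cdot\mid(z_{l-i})_{i\in\mathsf{pa}}\big).$$

The window at position $l$ is $X^l=(z_{l-1},\dots,z_{l-M})$. Let $\mu$ be the stationary law of a window and its next token, and let $\nu$ be the stationary law of one token. Both depend on $\pi$ and are almost surely strictly positive.

### 2.2 The Transformer and Its Training

Head $h\in[H]$ has logits $w^h\in\mathbb R^M$ and attention $\sigma^h=\mathrm{softmax}(w^h)$. On a window $x$ it outputs $v^h(x)=\sum_i\sigma_i^he_{x_i}$. The FFN has a weight $c_S$ for every $S\subseteq[H]$ with $|S|\le D$, and we assume $D\ge n$. Put

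$$K_S(x,x')=\prod_{h\in S}\langle v^h(x),v^h(x')\rangle,\qquad C_D=\sum_Sc_S^2,\qquad p_S=\frac{c_S^2}{C_D},\qquad s=\sum_Sp_SK_S .$$

The output and the population loss are

$$y=\sum_{l=M+1}^L\varsigma_le_{z_l},\qquad \varsigma_l\propto e^{a\,s(X^{L+1},X^l)},\qquad \mathcal L=-\mathbb E\log\big(y(z_{L+1})+L^{-1/2}\big),$$

where the attention weights $\varsigma_l$ sum to one. This is the model of Chen et al. (2024).

**Training Paradigm.** Initially all $c_S\ne0$ and $a=a_0>0$, where $a_0\to0$ as $L\to\infty$. Fix any $\kappa>0$, which may depend on everything except $L$. Gradient flow is run on one block at a time:

- **Stage I** trains $c$ for time at least $\kappa\log L/a_0$.
- **Stage II** trains $w$ for time at least $\kappa L/a_0$.
- **Stage III** trains $a$ for a time tending to infinity with $L$, stopping early if $a$ reaches $\frac18\log L$.

This includes the schedule of Chen et al. (2024). We say that training **learns** $T\subseteq[M]$ if the final output satisfies

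$$y-\mu(\cdot\mid X^{L+1}_T)\to0\quad\text{in probability as }L\to\infty.$$

The GIH on $T$, which averages the successors of exact matches on $T$, has the same limit.

## 3 Theoretical Results

### 3.1 The Modified $\chi^2$-Mutual Information under the Dirichlet Prior

For a kernel $K$ on pairs of windows, define its *score*

$$g(K)=\mathbb E_\pi\,\mathbb E_{(X,z),(X',z')\sim\mu\otimes\mu}\Big[K(X,X')\Big(\frac{\mathbf 1\{z=z'\}}{\nu(z)}-1\Big)\Big].$$

With $\mathbf 1_T(x,x')=\mathbf 1\{x_T=x'_T\}$, the modified $\chi^2$-mutual information is $\tilde I(T)=g(\mathbf 1_T)$. Its maximizer over $|T|\le D$ is $S^\star$.

Call $K$ a *pattern kernel* if it is unchanged when one permutation of $[d]$ is applied to all $2M$ tokens. Write $K[T]$ for its value when $x_i=x_i'$ for $i\in T$ and no other two tokens coincide. Put $V=(d-1)/(d\alpha+1)$.

**Proposition 3.1 (Score of a Kernel).** *Let $K$ be a pattern kernel with $|K|\le1$. The following hold, also for $n=1$.*

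*(a)* $g(K)=Vd^{-n}\big(K[\mathsf{pa}]-K[\emptyset]+O(1/d)\big)$.

*(b) Let $T\subseteq\mathsf{pa}$. If $K(x,x')=0$ unless both $x_T=x_T'$ and $x_{\mathsf{pa}}\ne x'_{\mathsf{pa}}$, then*

$$g(K)=-Vd^{-n-|T|}\big(K[T]+O(1/d)\big).$$

Applying (a) to $\mathbf 1_T$ and (b) to $\mathbf 1_T-\mathbf 1_{\mathsf{pa}}$ gives the following.

**Corollary 3.2.** *We have $\tau:=\tilde I(\mathsf{pa})=Vd^{-n}(1+O(1/d))$, and*

$$\frac{\tilde I(T)}\tau=\begin{cases}1-d^{-|T|}(1+O(1/d)),&T\subsetneq\mathsf{pa},\\ O(1/d),&T\not\subseteq\mathsf{pa}.\end{cases}$$

*For large $d$, therefore, $S^\star=\mathsf{pa}$ and $\Delta\tilde I/\tilde I(S^\star)=d^{1-n}(1+O(1/d))$.*

### 3.2 What Gradient Flow Learns from a General Initialization

The *lead* $j_h$ of head $h$ is the parent to which it pays most attention, with ties broken arbitrarily. Its *margin* is the difference between its two largest attention weights on parents. Put

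$$\ell_h=1-\sigma^h_{j_h},\qquad q_h=\sum_{i\in\mathsf{pa}}(\sigma^h_i)^2 .$$

We only exclude near-ties within the best heads.

**Assumption 3.3 (Initialization).** For a constant $b>0$, every head with $q_h\ge\max_{h'}q_{h'}-b$ initially has margin at least $b$.

For a parent $j$, let $\lambda_j=\min_h(1-\sigma_j^h)$ be the initial error of its best copier. Order these errors as $\lambda_{(1)}\le\dots\le\lambda_{(n)}$, and put

$$\rho_i=2\lambda_{(i)}d^{\,i-1}.$$

**Theorem 3.4 (Number of Learned Parents).** *Let $d\ge d_0(M,\alpha,b)$, and let $H\ge1$ and $D\ge n$ be arbitrary. For Lebesgue-almost every initial $w$ satisfying Assumption 3.3, three-stage training learns a nonempty set $T\subseteq\mathsf{pa}$. Its size $k$ satisfies*

$$\rho_k\le1+C/d\quad\text{if }k\ge2,\qquad\qquad \rho_{k+1}\ge1-C/d\quad\text{if }k<n .$$

Since $\rho_{i+1}\ge d\rho_i$, these inequalities determine $k$ unless some $\rho_i$ lies within $C/d$ of one.

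**Corollary 3.5 (Exact Thresholds).** *Let $H=M$. Put $\Delta_k=(k-1)\log d+\log(2(M-1))$ for $k\in[n]$, and $\Delta_{n+1}=\infty$. Fix $\zeta>0$ and let $d$ be large. For almost every initialization with*

$$\Delta_k+\zeta\le w^h_h-w^h_i\le\Delta_{k+1}-\zeta\qquad\text{for all }h\ne i,$$

*training learns exactly $k$ parents.*

By Corollary 3.2, the right side of (1) equals $\Delta_n+\log(14H)+o(1)$. Hence (1) cannot be lowered by more than $\log(14H)+o(1)$ for general priors.

**Corollary 3.6 (Random Initialization).** *Let the entries of $w$ be independent standard Gaussians, and suppose that*

$$\frac{\log H}{\log^2d}\to\frac{M-1}{2M}\,\beta^2,\qquad \beta\in[0,\infty)\setminus\{1,\dots,n-1\}.$$

*With probability tending to one as $d\to\infty$, training learns exactly $\min\{n,\lfloor\beta\rfloor+1\}$ parents. In particular, $H=d^{O(1)}$ heads learn one parent.*

Missing even one parent forfeits nearly all the predictive information. Let $\mathcal R(T)$ be the improvement in expected log loss of $\mu(\cdot\mid X_T)$ over uniform guessing.

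**Proposition 3.7 (Cost of a Missing Parent).** *As $d\to\infty$,*

$$\mathcal R(\mathsf{pa})\to\psi(1+\alpha)-\log\alpha>0,\qquad \mathcal R(T)=O(d^{|T|-n})\quad\text{for }T\subsetneq\mathsf{pa},$$

*where $\psi$ is the digamma function. If training learns $T$, then $\liminf_{L\to\infty}\mathcal L\ge\log d-\mathcal R(T)$.*

### 3.3 Further Discussions on the Obstruction

**On Normalization.** In their additional experiments, Chen et al. (2024) normalize the output of each head. This halves the leading coefficient of the thresholds.

**Theorem 3.8 (Normalized Heads).** *Replace $v^h$ by $v^h/\|v^h\|_2$. Let $H=M>n$ and $w^h=\Delta e_h$. Put $\hat\Delta_k=\frac12[(k-1)\log d+\log(M-n)]$ for $k\in[n]$, and $\hat\Delta_{n+1}=\infty$. Fix $\zeta>0$ and let $d$ be large. If $\hat\Delta_k+\zeta\le\Delta\le\hat\Delta_{k+1}-\zeta$, then Stage I leaves weight $1-L^{-\Omega(1)}$ on subsets of $\mathsf{pa}$ of size exactly $k$.*

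**On the Schedule.** When the FFN starts small, as it does in their experiments, training the copier alongside it does not help. Training the copier before it does.

**Theorem 3.9 (Other Schedules).** *Fix $H$ and $D$. Let the initial $w$ be standard Gaussian, and let all $c_S$ start at $c_0>0$.*

*(a) Almost surely there is $c_*>0$, independent of $d$, with the following property for all large $d$. If $c_0\le c_*$, then training $c$ and $w$ together for any time of at least $\kappa L/a_0$, followed by Stage III, learns only one parent.*

*(b) With probability at least $1-ne^{-H/n}$, running the stages in the order II, I, III learns $\mathsf{pa}$ for all large $d$.*

**On the Prior.** Chen et al. (2024) assume that all transition probabilities are at least some $\gamma>0$. Our results also hold for the Dirichlet prior conditioned on this event, with $\gamma=\gamma(d)$ small enough. Indeed, for fixed $\pi$ the integrand of $g(K)$ is at most $2\|K\|_\infty$ in absolute value, and that of $\mathcal R(T)$ lies in $[0,\log d]$. Removing an event of probability $d^{-2n-1}$ therefore preserves Propositions 3.1 and 3.7, which are all that we use about the prior. So the lower bounds hold within their data assumptions.

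## 4 Proof Sketch

**Scoring a Set of Heads.** Stage I concentrates on the set $S$ that maximizes $g(K_S)$. If the heads in $S$ are sharp and have $k<n$ distinct leads, Proposition 3.1 gives

$$1-\frac{g(K_S)}\tau\approx2\sum_{h\in S}\ell_h+d^{-k}.$$

Adding a $k$-th parent gains about $d^{1-k}$, and the head that copies it costs $2\ell_h$. The thresholds are where these balance. Stage II then sharpens the selected heads, but the others have already lost their weight.

**Averaging over the Prior.** A random chain forgets its starting point to any polynomial accuracy in a number of steps independent of $d$. We can therefore write $g(K)$, up to a negligible error, as an average over boundedly many uniformly random words. Because rows are independent and centered, a term survives only if certain contexts repeat. Counting repetitions leaves four leading terms. The term that depends on $\{x_{\mathsf{pa}}=x'_{\mathsf{pa}}\}$ vanishes identically in Proposition 3.1(b), which is what makes the fine comparison possible.

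## 5 Conclusion and Future Work

On the Dirichlet benchmark, the initialization condition of Chen et al. (2024) is optimal up to an additive constant, and each further parent costs exactly $\log d$ in the initial logit gap. The cause is that features are selected, by a nearly flat criterion, before the copier is accurate.

Our results take $L\to\infty$ for fixed large $d$, with $M$ and $\alpha$ constant. They concern schedules that keep $a$ small during selection, and they make no claim about training all three blocks simultaneously. We leave open the thresholds for a small vocabulary and growing $n$, and whether Theorem 3.9(a) holds for every constant $c_0$.

## References

- J. Calvert, F. den Hollander and D. Randall (2025). On the principal eigenvectors of random Markov matrices. arXiv:2505.01608.
- D. Chafaï (2010). The Dirichlet Markov ensemble. *Journal of Multivariate Analysis* 101.
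- S. Chen, H. Sheen, T. Wang and Z. Yang (2024). Unveiling induction heads: Provable training dynamics and feature learning in transformers. arXiv:2409.10559.
- F. D'Angelo, O. K. Yüksel, S. S. Narashiman and N. Flammarion (2026). Induction heads interpolate n-grams. arXiv:2607.02800.
- B. L. Edelman, E. Edelman, S. Goel, E. Malach and N. Tsilivis (2024). The evolution of statistical induction heads: In-context learning Markov chains. arXiv:2402.11004.
- C. Ekbote et al. (2025). What one cannot, two can: Two-layer transformers provably represent induction heads on any-order Markov chains. arXiv:2508.07208.
- N. Elhage et al. (2021). A mathematical framework for transformer circuits. *Transformer Circuits Thread*.
- Y. Han and D. Ghoshdastidar (2026). Training dynamics of transformers on unbounded inputs: Attention learning can lag output layer learning. arXiv:2610.20337.
- T. Musat, T. Pimentel, N. Zucchet and T. Hofmann (2026). Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875.
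- E. Nichani, A. Damian and J. D. Lee (2024). How transformers learn causal structure with gradient descent. *ICML*.
- C. Olsson et al. (2022). In-context learning and induction heads. *Transformer Circuits Thread*.
- A. Varre, G. Yüce and N. Flammarion (2025). Learning in-context n-grams with transformers: Sub-n-grams are near-stationary points. arXiv:2508.12837.
- O. K. Yüksel, R. Alvarez Lucendo and N. Flammarion (2026). Incremental learning of sparse attention patterns in transformers. arXiv:2602.19143.

## Appendix A: Analysis of the Training Dynamics

**Proof Strategy.** We first express all gradients through the score $g$. We then prove Theorem 3.4 stage by stage and derive the other statements about training. Propositions 3.1 and 3.7 are proved independently in Appendix B.

### A.1 Gradients for Long Sequences

Let $\Lambda=as$ be the logit kernel. Define

$$G_L(K;\Lambda)=\mathbb E\sum_l\varsigma_l\,K(X^{L+1},X^l)\,\frac{\mathbf 1\{z_l=z_{L+1}\}-y(z_{L+1})}{y(z_{L+1})+L^{-1/2}} .$$

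Differentiating the softmax gives $-\partial_\vartheta\mathcal L=G_L(\partial_\vartheta\Lambda;\Lambda)$ for every parameter $\vartheta$.

Let $G_\infty$ be the same expression with three changes: the empirical law of $(X^l,z_l)$ is replaced by $\mu$, the pair $(X^{L+1},z_{L+1})$ is drawn from $\mu$, and $L^{-1/2}$ is dropped. Then $G_\infty(K;0)=g(K)$.

**Lemma A.1.** *For fixed $d$ and $A$, we have $G_L\to G_\infty$ uniformly over $\|K\|_\infty\le1$ and $\|\Lambda\|_\infty\le A$. The limit is continuous in $(K,\Lambda)$.*

*Proof.* The sum inside the expectation is at most $2$ in absolute value, because $\sum_l\varsigma_l\mathbf 1\{z_l=z\}=y(z)$. For almost every $\pi$, the empirical law converges almost surely to the strictly positive law $\mu$, and the law of $(X^{L+1},z_{L+1})$ converges to $\mu$. For each of the finitely many values of that pair, the sum is jointly continuous in $K$, $\Lambda$, the empirical law and $L^{-1/2}$ near their limits. Compactness and dominated convergence give both claims. ∎

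While $a=a_0$, we abbreviate $G_L(K)=G_L(K;\Lambda)$. Uniformly over all values of $c$ and $w$,

$$|G_L(K)-g(K)|\le o(1)\,\|K\|_\infty\qquad(L\to\infty).\tag{2}$$

### A.2 Analysis for Stage I

Put $Q_S=\prod_{h\in S}q_h$ and $T(S)=\{j_h:h\in S\}$. Let $\mathrm{pen}(k)=d^{-k}$ for $k<n$, and $\mathrm{pen}(n)=0$. We will use

$$\ell_h\le1-q_h,\qquad 2\ell_h-2\ell_h^2\le1-q_h\le2\ell_h .\tag{3}$$

**Lemma A.2.** *Uniformly over $H$, $w$ and nonempty $S$,*

$$1-\frac{g(K_S)}{\tau}=(1+O(1/d))\,\delta_S,\qquad \delta_S:=1-Q_S+\mathrm{pen}(|T(S)|).$$

*In particular, $g(K_S)/\tau=Q_S+O(1/d)$. Also $g(K_\emptyset)=0$.*

*Proof.* Expanding the inner products writes $K_S$ as a convex combination of products of indicators. The term in which every head reads its lead in both windows is $W\mathbf 1_{T(S)}$, where $W=\prod_{h\in S}(1-\ell_h)^2$. The remainder $K'$ is a pattern kernel with

$$0\le K'\le1-W,\qquad K'[\mathsf{pa}]=Q_S-W,\qquad K'[\emptyset]=0 .$$

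Proposition 3.1(a) and Corollary 3.2 give

$$1-\frac{g(K_S)}\tau=1-Q_S+W\,\mathrm{pen}(|T(S)|)(1+O(1/d))+O\Big(\frac{1-W}d\Big).$$

By (3), $W\ge Q_S^2$, so $1-W\le2(1-Q_S)$. Since $\mathrm{pen}(|T(S)|)\le1/d$, the claim follows. Finally, $K_\emptyset=1$ and constants have score zero. ∎

**Convergence of the Selector.** The chain rule gives

$$\partial_t\log c_S^2=\frac{4a_0}{C_D}\,G_L(K_S-s).$$

Hence $C_D$ is conserved, and

$$\partial_t\log\frac{p_S}{p_{S'}}=\frac{4a_0}{C_D}\,G_L(K_S-K_{S'}).\tag{4}$$

By (2), Stage I leaves weight $1-L^{-\Omega(1)}$ on the maximizers of $g(K_S)$.

The maximizer $\hat S$ is unique for almost every $w$. To see this, take $h\in S\setminus S'$. The score $g(K_{S'})$ does not depend on $w^h$. The score $g(K_S)$ does: concentrate the other heads on parents, and use Lemma A.2 to compare a concentrated head $h$ with a uniform one. Thus $g(K_S)-g(K_{S'})$ is a nonzero real-analytic function of $w$, and its zero set is null.

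Write $Q=Q_{\hat S}$, $T=T(\hat S)$ and $k=|T|$. Assumption 3.3 implies $\max_hq_h\ge b^2$. Comparing with the best singleton shows that $\hat S\ne\emptyset$ and

$$Q\ge\max_hq_h-O(1/d)\ge b^2/2 .\tag{5}$$

Every $h\in\hat S$ has $q_h\ge Q$, and therefore has margin at least $b$. Lemma A.2 also gives, for every nonempty $S$ with $|S|\le D$,

$$\delta_{\hat S}\le(1+C/d)\,\delta_S.\tag{6}$$

**The Upper Bound on $\rho_k$.** Let $k\ge2$. For $j\in T$, let $Q^{(j)}$ be the product of $q_h$ over the heads of $\hat S$ with lead $j$. Removing those heads leaves a set $S$ with

$$\delta_S=1-Q/Q^{(j)}+d^{1-k}\le1-Q-Q(1-Q^{(j)})+d^{1-k}.$$

By (6),

$$Q(1-Q^{(j)})\le d^{1-k}+\frac Cd\big(1-Q+d^{1-k}\big).\tag{7}$$

Sum over $j$, and use (5) together with $1-Q\le\sum_j(1-Q^{(j)})$. This gives $1-Q=O(d^{1-k})$. Substituting back into (7) yields

$$1-Q^{(j)}\le(1+O(1/d))\,d^{1-k}.$$

By (3), every $h\in\hat S$ has $2\ell_h\le(1+O(1/d))d^{1-k}$. These heads have $k$ distinct leads, so $\rho_k\le1+O(1/d)$.

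**The Lower Bound on $\rho_{k+1}$.** Let $k<n$. We may assume $\rho_{k+1}<1$. The best copiers of the $k+1$ best-copied parents are then distinct heads, with those parents as leads. They form a set $S$ of size at most $D$, and by (3),

$$\delta_S\le2\sum_{i\le k+1}\lambda_{(i)}+d^{-k-1}=O(d^{-k}).$$

By (6), $1-Q=O(d^{-k})$. Keeping one head of $\hat S$ for each lead and applying (3) again gives

$$\delta_{\hat S}\ge2\sum_{i\le k}\lambda_{(i)}-O(d^{-2k})+d^{-k}.$$

Inserting both estimates in (6) yields $d^{-k}\le2\lambda_{(k+1)}+O(d^{-k-1})$. That is, $\rho_{k+1}\ge1-O(1/d)$.

### A.3 Analysis for Stage II

Put $B_h=\sum_{S\ni h}p_SQ_{S\setminus\{h\}}$, and rescale time by $u=2a_0\tau t$.

**Lemma A.3 (Sharpening).** *Fix $b,b'>0$. Let $d$ be large in terms of $M,\alpha,b,b'$, and let $L$ be large. Suppose that $w^h$ is trained with $a=a_0$, possibly together with $c$ and the other heads. Suppose also that head $h$ starts with margin at least $b$.*

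*As long as $B_h\ge b'$, its lead is unchanged, its margin and $q_h$ do not decrease, and $\ell_h\le C'/u$. Here $C'$ depends only on $M,b,b'$.*

*Proof.* Drop the index $h$ and let $j$ be the lead. Treating the $\sigma_i$ as free variables, $\partial s/\partial\sigma_i$ is a pattern kernel bounded by $2$. Its value at $[\mathsf{pa}]$ is $2B\sigma_i\mathbf 1\{i\in\mathsf{pa}\}$, and its value at $[\emptyset]$ is zero. By Proposition 3.1(a) and (2),

$$\frac{dw_i}{du}=\sigma_i(\Gamma_i-\bar\Gamma),\qquad \Gamma_i:=\frac{G_L(\partial s/\partial\sigma_i)}{2\tau}=B\sigma_i\mathbf 1\{i\in\mathsf{pa}\}+O(1/d),\tag{8}$$

where $\bar\Gamma=\sum_i\sigma_i\Gamma_i$.

While the margin exceeds $b/2$, there is $\kappa_1=\kappa_1(b,b')>0$ such that $\Gamma_j-\Gamma_i\ge\kappa_1$ for every $i\ne j$. In particular, $\Gamma_j\ge\bar\Gamma$. Since $q\ge b^2/4$, we may also require $\bar\Gamma-\Gamma_i\ge\kappa_1$ for $i\notin\mathsf{pa}$. Now

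$$\frac{d(w_j-w_i)}{du}=(\sigma_j-\sigma_i)(\Gamma_j-\bar\Gamma)+\sigma_i(\Gamma_j-\Gamma_i)=\sigma_j(\Gamma_j-\bar\Gamma)+\sigma_i(\bar\Gamma-\Gamma_i).$$

Use the first form for parents and the second for nonparents. In both cases the derivative is at least $\kappa_1\sigma_i$.

Every ratio $\sigma_j/\sigma_i$ therefore increases, and so do $\sigma_j$ and the margin. The estimates thus remain valid. Moreover $d(\sigma_j/\sigma_i)/du\ge\kappa_1\sigma_j\ge\kappa_1b$, which gives $\ell\le M/(\kappa_1bu)$.

Finally, (8) reads $dw/du=\frac B2\nabla_wq+O(\ell/d)$, while

$$\|\nabla_wq\|\ge2\sigma_j(\sigma_j-q)\ge2b^2\ell .$$

Hence $dq/du\ge0$. ∎

After Stage I, every $h\in\hat S$ has margin at least $b$ and $B_h\ge p_{\hat S}Q\ge b^2/4$. Apply Lemma A.3 to all these heads with $b'=b^2/8$. Since $Q$ does not decrease, the bound on $B_h$ persists. At the end of Stage II these heads have $\ell_h=O(1/L)$, and so

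$$\|s-\mathbf 1_T\|_\infty=L^{-\Omega(1)}.\tag{9}$$

### A.4 Analysis for Stage III

Assume (9), with $\emptyset\ne T\subseteq\mathsf{pa}$. By Lemma A.1, uniformly for $a$ in any fixed interval $[0,A]$,

$$\partial_ta\ \longrightarrow\ G_\infty(\mathbf 1_T;a\mathbf 1_T)=\mathbb E\big[m_a\,\chi^2\big(\mu(\cdot\mid X_T)\,\|\,y_a\big)\big].$$

Here $m_a>0$ is the limiting attention mass on keys that match on $T$, and $y_a$ is the limiting output. The equality holds because both depend on the query only through $X_T$.

The law $y_a$ is a mixture of $\mu(\cdot\mid X_T)$ and $\nu$, with positive weight on $\nu$. These two laws differ with positive probability, since $\tilde I(T)>0$. The limit is therefore positive and continuous on $[0,A]$. For large $L$, $a$ passes $A$ in bounded time and cannot return. Thus the final value of $a$ tends to infinity with $L$.

Since $a\le\frac18\log L$, (9) gives $as=a\mathbf 1_T+o(1)$. The empirical law converges to the strictly positive law $\mu$, so $y-\mu(\cdot\mid X_T^{L+1})\to0$ in probability. This completes the proof of Theorem 3.4. ∎

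### A.5 Proofs of the Corollaries

*Proof of Corollary 3.5.* Every head has $\sigma^h_h\ge2/3$. Heads indexed by parents have $q_h\ge4/9$ and margin at least $1/3$, and the other heads have $q_h\le1/9$. So Assumption 3.3 holds with $b=1/4$.

For $j\in\mathsf{pa}$,

$$\frac{\lambda_j}{1-\lambda_j}=\sum_{i\ne j}e^{w_i^j-w_j^j}.$$

Hence $\rho_k\le e^{-\zeta}$ and, if $k<n$, $\rho_{k+1}\ge e^\zeta-o(1)$. As $\rho_i$ increases with $i$, Theorem 3.4 excludes every size other than $k$. ∎

*Proof of Corollary 3.6.* The probability that Assumption 3.3 fails tends to zero as $b\to0$, uniformly in $H$. For bounded $H$, this holds because margins are almost surely positive. For large $H$, some head has $q_h\ge0.9$ with high probability, and every head with $q_h\ge0.8$ has margin at least $0.6$.

The point of the convex set $\{w:w_j-w_i\ge1\text{ for all }i\ne j\}$ nearest the origin has squared norm $(M-1)/M$. Consequently, for one head and $x\to\infty$,

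$$\mathbb P\big(1-\sigma_j\le e^{-x}\big)=\exp\Big(-\Big(\frac{M-1}{2M}+o(1)\Big)x^2\Big).$$

A union bound and the independence of the heads give $-\log\lambda_j/\log d\to\beta$ in probability. Thus $\rho_i=d^{\,i-1-\beta+o(1)}$, and Theorem 3.4 applies. ∎

### A.6 Proofs for the Variants

*Proof of Theorem 3.8.* Let $\hat K_S$ be the normalized kernels. Equations (2) and (4) still hold, so it suffices to identify the maximizers of $g(\hat K_S)$. Put

$$\eta=e^{-\Delta}\le e^{-\zeta},\qquad f=\frac{(M-n)\eta^2}{1+(M-1)\eta^2}.$$

At the pattern $[\mathsf{pa}]$, a head indexed by a parent contributes the factor $1-f\ge1/M$. Any other head contributes a factor smaller than this by at least $(1-e^{-2\zeta})/M$. By Proposition 3.1(a), every maximizer is a nonempty subset of $\mathsf{pa}$.

Let $S$ be such a subset, of size $j$. Uniformly over windows,

$$\frac{v^h(x)}{\|v^h(x)\|_2}=e_{x_h}+\eta\sum_{i:\,x_i\ne x_h}e_{x_i}+O(\eta^2).$$

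Thus $\hat K_S=\mathbf 1_S+\eta K'+\eta^2K''$, where $K''$ is a bounded pattern kernel. The kernel $K'$ is the sum, over $h\in S$ and $i\ne h$, of

$$\mathbf 1_{S\setminus\{h\}}(x,x')\,\mathbf 1\{x_h=x_i'\ne x_h'\}$$

and its transpose. Each such kernel satisfies Proposition 3.1(b) with $T=S\setminus\{h\}$, and vanishes at $[T]$. Hence $g(K')=O(\tau d^{-j})$.

Also $\eta^2K''[\mathsf{pa}]=(1-f)^j-1$ and $K''[\emptyset]=0$. Using $\eta d^{-j}\le d^{-1/2}(\eta^2+d^{-j})$, we obtain

$$\frac{g(\hat K_S)}\tau=(1-f)^j-\mathrm{pen}(j)+O\big(d^{-1/2}(\eta^2+d^{-j})\big).$$

Passing from size $j<n$ to size $j+1$ changes this by

$$d^{-j}-f(1-f)^j+O\big(d^{-1/2}(\eta^2+d^{-j})\big).$$

If $j<k$, then $f\le(M-n)\eta^2\le e^{-2\zeta}d^{-j}$, so the change is positive.

If $j\ge k$, then $(M-n)\eta^2\ge e^{2\zeta}d^{-j}$. The ratio $f(1-f)^j/((M-n)\eta^2)$ is bounded below by a positive constant and tends to one as $\eta\to0$. So the change is negative for large $d$. ∎

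*Proof of Theorem 3.9(a).* Almost surely all margins are positive and one head, say head 1, has strictly largest $q_h$. Let $\beta_0>0$ be the amount by which it exceeds all the others, with $\beta_0=q_1$ if $H=1$. Let $N$ be the number of FFN weights, so that $C_D=Nc_0^2$.

Let $U$ be the first rescaled time at which $q_1$ has fallen by $\beta_0/4$, or another $q_h$ has risen by $\beta_0/4$. Before $U$, Lemma A.2 and (2) give $G_L(K_{\{1\}}-K_S)\ge\tau\beta_0/4$ for all $S\ne\{1\}$. By (4),

$$1-p_{\{1\}}\le Ne^{-\beta_0u/(2C_D)}.\tag{10}$$

Proposition 3.1(a) and (2) also give $\|dw^h/du\|\le C\sum_{S\ni h}p_S$. Before $U$, each head $h\ne1$ therefore moves a total distance $O(NC_D/\beta_0)$. Head 1 moves a distance $O(u_0)$ up to time $u_0=2C_D\log(2N)/\beta_0$.

Choose $c_*$ so small that these movements change each $q_h$ by less than $\beta_0/8$ and preserve half of the margin of head 1. After $u_0$ we have $B_1\ge p_{\{1\}}\ge1/2$, so Lemma A.3 prevents $q_1$ from falling. Hence $U=\infty$.

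Now (10) and Lemma A.3 give (9) with $T=\{j_1\}$, and §A.4 finishes the proof. ∎

*Proof of Theorem 3.9(b).* The leads are independent and uniform on $\mathsf{pa}$. They cover $\mathsf{pa}$ with probability at least $1-ne^{-H/n}$.

When Stage II comes first, $B_h\ge p_{\{h\}}=1/N$ for every head. Lemma A.3 then gives $K_S=\mathbf 1_{T(S)}+O(1/L)$ for all $S$. By Corollary 3.2, (2) and (4), Stage I puts weight $1-L^{-\Omega(1)}$ on sets with $T(S)=\mathsf{pa}$. Thus (9) holds with $T=\mathsf{pa}$, and §A.4 applies. ∎

## Appendix B: Auxiliary Lemmas and Their Proofs

Here $n\ge1$. Put $\xi_R(z)=d\,\pi(z\mid R)-1$. The rows $\xi_R$ are independent, and each is exchangeable with sum zero. The moments of the Beta distribution give $\mathbb E\xi_R(z)^2=V$ and show that every fixed moment of $\xi_R(z)$ is bounded uniformly in $d$.

### B.1 Mixing of a Random Chain

Let $P$ be the transition matrix on blocks of $r$ consecutive tokens.

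**Lemma B.1.** *For every fixed $B$, with probability $1-O_B(d^{-B})$,*

$$\max_{x,x'}\big|d^rP^{2r}(x,x')-1\big|\le d^{-1/4}.$$

*On this event, every block has stationary probability $(1\pm d^{-1/4})d^{-r}$, and $P^{2r}$ contracts total variation distance by the factor $d^{-1/4}$.*

*Proof.* Write $\pi(z\mid R)=\gamma_{R,z}/\sum_{z'}\gamma_{R,z'}$, where the $\gamma_{R,z}$ are independent Gamma variables of shape $\alpha$ and mean one. Outside an event of probability $O_B(d^{-B})$, all row sums are $d(1\pm d^{-1/3})$.

It remains to estimate

$$Z=\mathbb E_\omega\,F(\omega).$$

Here $\omega$ is a uniform block of $r$ tokens placed between $x$ and $x'$, and $F(\omega)$ is the product of the $2r$ variables $\gamma_{R,z}$ along the resulting path. Each index $(R,z)$ on this path contains a token of $\omega$. For the first $r$ transitions it is the output, and for the last $r$ it is the parent at lag $r$.

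For even $J$, expand $\mathbb E(Z-1)^J$ using $J$ independent middle blocks. Call a block *clean* if each of its tokens occurs only once among $x$, $x'$ and all $J$ blocks. The $2r$ indices of a clean block are distinct from each other and from those of the other blocks. Its factor $F-1$ is then independent of the rest and has mean zero.

If no block is clean, the middle blocks contain at most $Jr-J/2$ distinct values outside $x$ and $x'$. This has probability $O_J(d^{-J/2})$. Moments being bounded, we get $\mathbb E(Z-1)^J=O_J(d^{-J/2})$.

Markov's inequality with large $J$ and a union bound give $|Z-1|\le d^{-1/3}$ for all $x,x'$, with the required probability. Then $d^rP^{2r}(x,x')=1+O(d^{-1/3})$. The last two assertions follow from stationarity and from the minorization $P^{2r}(x,x')\ge(1-d^{-1/4})d^{-r}$. ∎

### B.2 Proof of Proposition 3.1

We prove both parts together. In part (a) set $T=\emptyset$, and in both parts put $k=|T|$. Thus $K$ vanishes unless $x_T=x_T'$.

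**Step 1: Reduction to Moments.** Let $Y^1,Y^2,\dots$ be independent stationary windows given $\pi$, and let $z$ be an independent uniform token. Put

$$\xi^i=\xi_{Y^i_{\mathsf{pa}}}(z),\qquad \theta=d\nu(z)-1=\mathbb E[\xi^i\mid\pi,z].$$

Summing over the two next tokens in the definition of $g$ gives

$$g(K)=\mathbb E\Big[K(Y^1,Y^2)\,\frac{(\xi^1-\theta)(\xi^2-\theta)}{1+\theta}\Big].$$

For $\iota_1,\iota_2\in\{0,1\}$, define

$$m_{\iota_1,\iota_2,j}(K)=\mathbb E\big[K(Y^1,Y^2)(\xi^1)^{\iota_1}(\xi^2)^{\iota_2}\,\xi^3\cdots\xi^{j+2}\big].$$

Take $J=4n+2$ and use $(1+\theta)^{-1}=\sum_{j<J}(-\theta)^j+\theta^J/(1+\theta)$. Then

$$g(K)=\sum_{j<J}(-1)^j\big(m_{1,1,j}-m_{1,0,j+1}-m_{0,1,j+1}+m_{0,0,j+2}\big)(K)+\mathrm{Rem}.\tag{11}$$

Since $|\xi^i-\theta|\le(1+\xi^i)+(1+\theta)$, we have $\mathbb E[|\xi^i-\theta|\mid\pi,z]\le2(1+\theta)$. Therefore

$$|\mathrm{Rem}|\le4\,\mathbb E[\theta^J(1+\theta)]=4\big(m_{0,0,J}(1)+m_{0,0,J+1}(1)\big).\tag{12}$$

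Call an index $i$ *marked* in a moment if $\xi^i$ is one of its factors. The moments in the $j$-th bracket of (11) have $j+2$ marked indices.

**Step 2: Reduction to Uniform Words.** Replace each $Y^i$ by the last $M$ tokens of an $m$-step run of the chain from a uniform block. Since $|\xi^i|\le d$, Lemma B.1 provides a constant $m\ge M$ for which every moment in (11) and (12) changes by $O(d^{-2n-1})$.

Write run $i$ backwards in time as a word $\omega^i=(\omega^i_1,\dots,\omega^i_{m+r})$. Thus $Y^i=(\omega^i_1,\dots,\omega^i_M)$. Define the contexts

$$R^i_t=(\omega^i_{t+t'})_{t'\in\mathsf{pa}},\qquad 0\le t\le m .$$

We call $R^i_0=Y^i_{\mathsf{pa}}$ the *final* context and the others *path* contexts. Changing measure to independent uniform words, each modified moment equals $\mathbb E_\omega[K(Y^1,Y^2)\Phi(\omega)]$, where

$$\Phi(\omega)=\mathbb E_{\pi,z}\Big[\prod_i\prod_{t=1}^m\big(1+\xi_{R^i_t}(\omega^i_t)\big)\prod_{i\text{ marked}}\xi_{R^i_0}(z)\Big].$$

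Hölder's inequality gives $|\Phi|=O(1)$, even for fixed $z$. For fixed $z$, the expectation factors over rows.

**Step 3: An Unpaired Context.** Suppose that a marked word $i$ has a final context $R$ shared by no other marked word. If $R$ is not a path context, its row contributes $\mathbb E\xi_R(z)=0$, so $\Phi=0$.

Otherwise we claim that $\Phi=O(1/d)$. Let $\mathcal Z$ be the set of tokens occurring in the words, which has bounded size. The event $z\in\mathcal Z$ has probability $O(1/d)$. For $z\notin\mathcal Z$, row $R$ contributes $\mathbb E[F\xi_R(z)]$, where $F$ is a polynomial of bounded degree in $(\xi_R(z'))_{z'\in\mathcal Z}$. Exchangeability and the zero row sum give

$$\mathbb E[F\xi_R(z)]=-\frac1{d-|\mathcal Z|}\sum_{z'\in\mathcal Z}\mathbb E[F\xi_R(z')]=O(1/d).$$

This proves the claim.

For a nonzero contribution we also need $Y^1_T=Y^2_T$, and $R^i_0=R^{i'}_t$ for some $i'$ and some $t\ge1$. For fixed $i,i',t$, draw these $k+n$ equations as edges between token positions, and call the index of a position within its word its *level*. At each level there is at most one edge joining two positions of that level. There is also at most one edge whose lower endpoint is at that level and whose other endpoint is higher.

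A cycle cannot lie within one level. Any other cycle would need two distinct edges going up from its lowest level. So the graph is a forest, and the equations hold with probability $d^{-n-k}$. All configurations with an unpaired context therefore contribute $O(d^{-n-k-1})$.

**Step 4: Three or More Marked Words.** In the remaining configurations, the marked words split into groups of size at least two, each with a common final context. In part (b), $K\ne0$ forces words 1 and 2 to have different final contexts. In part (a), $k=0$. In either case, the $k$ equations $Y^1_T=Y^2_T$ are independent of the equations within groups.

With three or more marked words, the groups impose at least $2n$ independent equations. These configurations contribute $O(d^{-2n-k})=O(d^{-n-k-1})$.

**Step 5: The Four Leading Terms.** It remains to consider the bracket $j=0$ of (11), on the event that its two marked words share their final context. In part (b), the contribution of this event to $m_{1,1,0}$ is exactly zero.

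In every other case, this event together with $Y^1_T=Y^2_T$ has probability $d^{-n-k}$. Conditionally on these equations, no further tokens coincide with probability $1-O(1/d)$. Then the oldest token of each path context sits at a level above $r$ and occurs only once. The path contexts are therefore distinct from each other and from the final contexts, and

$$\Phi=\mathbb E\xi_R(z)^2=V.$$

The pair $(Y^1,Y^2)$ has pattern $[\mathsf{pa}]$ for $m_{1,1,0}$, and pattern $[T]$ for the other three moments. Together with Step 3, this gives

$$m_{1,0,1},\ m_{0,1,1},\ m_{0,0,2}=Vd^{-n-k}K[T]+O(d^{-n-k-1}),$$

$$m_{1,1,0}=\begin{cases}Vd^{-n}K[\mathsf{pa}]+O(d^{-n-1})&\text{in part (a)},\\ O(d^{-n-k-1})&\text{in part (b)}.\end{cases}\tag{13}$$

**Step 6: The Remainder.** For either moment in (12), $\Phi=0$ unless the final context of every marked word occurs elsewhere. At least $J$ token positions then carry a repeated value. So the number of distinct values is at least $J/2$ below the number of positions, which has probability $O(d^{-J/2})$. Hence $\mathrm{Rem}=O(d^{-2n-1})$.

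Insert these estimates in (11). Since $k\le n$ and $V\to1/\alpha>0$, both parts follow. ∎

### B.3 Proof of Proposition 3.7

We have $\mathcal R(T)=\mathbb E\,\mathrm{KL}(\mu(\cdot\mid X_T)\,\|\,\mathrm{unif})$, and each divergence is at most $\log d$. On the event of Lemma B.1,

$$\mu(x_T)=(1\pm d^{-1/4})\,d^{-|T|}\qquad\text{for all }T\subseteq\mathsf{pa}\text{ and all }x_T.$$

Using $\mathrm{KL}\le\chi^2$ on that event,

$$\mathcal R(T)\le2d^{|T|}\,\mathbb E\sum_{x_T}\mu(x_T)^2\chi^2\big(\mu(\cdot\mid x_T)\,\|\,\mathrm{unif}\big)+O(d^{-n}).$$

The expectation equals $m_{1,1,0}(\mathbf 1_T)$, which is $O(d^{-n})$ by (13). This proves the bound on $\mathcal R(T)$.

For $T=\mathsf{pa}$, the same estimate of $\mu$ gives

$$\mathcal R(\mathsf{pa})=(1+o(1))\,\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid R)\,\|\,\mathrm{unif}\big)+o(1).$$

The expectation equals $\log d+\psi(1+\alpha)-\psi(1+d\alpha)$, which tends to $\psi(1+\alpha)-\log\alpha$. This limit is $\mathbb E[\gamma\log\gamma]$ for a nonconstant Gamma variable $\gamma$ of mean one, so it is positive by Jensen's inequality.

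Finally, suppose that training learns $T$. The loss on one sequence is at least $-\log2$ and converges in distribution to $-\log\mu(z\mid X_T)$. Fatou's lemma gives $\liminf_{L\to\infty}\mathcal L\ge\log d-\mathcal R(T)$. ∎
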